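# Fixed Confidence Best Arm Identification in the Compound Setting: Three Open Tasks Can Replace the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Gaussian bandit is drawn from a prior, an algorithm that is $\delta$-correct on every instance has infinite expected sample size. An algorithm that is $\delta$-correct only on average over the prior needs order $1/\delta$ samples. We ask whether the saving comes from the prior or only from the averaging. We give the learner $n$ identification tasks and require the expected fraction of wrong answers to be at most $\delta$ for *every* choice of their means. We show that finite expected cost is possible if and only if $n\delta>1$. Above this threshold we determine the optimal cost up to universal constants as $\delta\to0$, and we attain its order with an algorithm that does not know the prior. The optimal cost per task is asymptotically equal to the Bayesian optimum if and only if $n\delta\to\infty$. All upper bounds are attained with three tasks open at a time. With two open tasks, the expected cost is infinite for every $n$.

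## 1 Introduction

In fixed-confidence best arm identification (FC-BAI), a learner samples $k$ arms until it can name the one with the largest mean with error probability at most $\delta$. Jang, Komiyama and Yamazaki (2024) studied this problem when the means are drawn from a Gaussian prior $H$. If the error bound must hold on every instance, near-ties make the expected number of samples infinite. If it must hold only on average over $H$, the learner can guess on near-ties, and about $L(H)^2/\delta$ samples suffice. Here $L(H)$ is the prior density of the top-two gap at zero.

The second requirement differs from the first in two ways: it averages the error over instances, and it trusts a prior to describe those instances. The two can be separated.

**Example 1 (A portfolio of A/B tests).** A platform runs $n$ tests and promises that, in expectation, at most 5% of its decisions are wrong. Bayesian algorithms keep this promise if the prior is right, but can break it if near-ties are more common than predicted. Frequentist algorithms always keep it, but have infinite expected duration. Can the platform keep the promise unconditionally and still pay the Bayesian price?

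Following Robbins (1951), we call this the *compound* setting. Correctness concerns the fraction of errors among $n$ arbitrary fixed tasks, and the prior is used only to measure cost. Let $T_n(\delta)$ be the optimal expected number of samples per task, and let $T_B(\delta)$ be the Bayesian optimum for one task. Let $\Lambda$ be the noise-weighted version of $L(H)$ defined in Section 2. Our contributions are the following.

- **First,** $T_n(\delta)=\infty$ whenever $n\delta\le1$. The cost is also infinite, for every $n$, if at most two tasks may be open at once (Section 3).
- **Second,** for $n\delta>1$ and small $\delta$, we prove a lower bound (Section 4) and give an algorithm (Section 5) which together show that, up to universal constants,
$$T_n(\delta)\asymp\frac{\Lambda^2}{\delta}\Big(1+\log^+\frac1{n\delta-1}\Big).$$
The algorithm keeps at most three tasks open. Without any knowledge of the prior, it loses only a doubly logarithmic factor in $\Lambda$, which does not depend on $n$ or $\delta$.
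- **Third,** as $\delta\to0$, we have $T_n(\delta)/T_B(\delta)\to1$ if and only if $n\delta\to\infty$ (Section 6). In that regime, a Bayesian algorithm can be made valid for all means at a vanishing relative cost.

In Example 1, the expected cost is infinite for 20 tests and finite for 21, provided that three tests can run concurrently.

### 1.1 Related work

Jang et al. (2024) determined the order of $T_B(\delta)$ up to a logarithmic factor and a ratio of reward variances. Huang, Hou and Tan (2026) removed the logarithm for common variances and also treated abstention. Russo and Pacchiano (2026) found the rate for more general priors and for exponential families. All three works calibrate their algorithms to the prior and bound the error only under that prior. We obtain the $1/\delta$ rate without this calibration, and we match $T_B(\delta)$ including its leading constant under a guarantee that holds for all means.

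Several identification tasks with a shared fixed budget were studied by Gabillon et al. (2011). Tao et al. (2019) and Ouhamma et al. (2021) minimize the expected number of sign errors, also with a fixed budget. The closest fixed-confidence work is Song and Fellouris (2019), who bound the probability of making at least a given number of mistakes, with separated hypotheses. Giving up on the hardest few tasks, and changing several tasks at once in a lower bound, both appear there. The divergence caused by near-ties does not arise in their setting. Adusumilli, Gu and Tao (2026) study empirical Bayes analysis of collections of adaptive experiments. Assadi and Wang (2020) limit the number of stored arms within one task, while we limit the number of open tasks.

We borrow three design ideas. Thresholds that decrease with the sample size go back to Lai (1988), and are used for Bayesian FC-BAI in the two 2026 papers on $T_B$ above. Spending an error budget along a clock is due to Lan and DeMets (1983). Random inspection with a fallback to full inspection is due to Dodge (1943).

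## 2 Problem setup

A *task* is a $k$-armed bandit, $k\ge2$, with means $\mu\in\mathbb R^k$. Arm $i$ yields $N(\mu_i,\sigma_i^2)$ rewards, with $\sigma_i>0$ known. The best arm is $i^*(\mu)$. A *configuration* is a list $\theta=(\mu^1,\dots,\mu^n)$ of tasks. It is *regular* if each task has a unique best arm.

In each round, an algorithm draws one arm of one task. At a stopping time $\tau$ it recommends arms $J_1,\dots,J_n$. It may use an independent random seed, and $\mathcal F_t$ is generated by the seed and the first $t$ rounds. Throughout, the target error satisfies $0<\delta<1/2$, and we write $b=n\delta$.

**Definition 1 (Compound $\delta$-correctness).** An algorithm is compound $\delta$-correct if, for every regular $\theta$, it stops almost surely and
$$\sum_{a=1}^n\mathbb P_\theta\big(J_a\ne i^*(\mu^a)\big)\le n\delta .$$

For $n=1$ this is frequentist $\delta$-correctness. For $n>1$ it bounds the average error over the tasks, and an individual task may have a larger error.

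**Definition 2 (Width).** A task is *open* from its first draw to its last. An algorithm has width at most $w$ if no more than $w$ tasks are ever open at once.

Let $H=\bigotimes_iN(m_i,\xi_i^2)$, with density $h$, marginal densities $h_i$ and marginal distribution functions $H_i$. Under $\mathbb P_H$ and $\mathbb E_H$, the tasks are independent draws from $H$. We define:

- $T_n(\delta)$, the infimum of $\mathbb E_H[\tau]/n$ over compound $\delta$-correct algorithms;
- $T_n^{(w)}(\delta)$, the same infimum over algorithms of width at most $w$;
- $T_B(\delta)$, the infimum of $\mathbb E_H[\tau]$ over single-task algorithms with $\mathbb P_H(J\ne i^*(\mu))\le\delta$.

Randomizing between algorithms shows that $T_B$ is convex on $(0,\infty)$. A compound algorithm *induces* a single-task algorithm: put the real task at a uniformly random position and simulate the other tasks from $H$. The induced algorithm has Bayesian error at most $\delta$ and expected cost $\mathbb E_H[\tau]/n$. Hence $T_B\le T_n\le T_n^{(w)}$.

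**Terminology.** The constants $c,C$ are positive and universal. The constants $C_H,\delta_H,N_H$ may depend on $H$, $k$ and $(\sigma_i)$. All of them may change from line to line. We write $d(p,q)$ for the Bernoulli KL divergence, $\log^+=\max(\log,0)$, and $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ for the ordered means.

With $i=i^*(\mu)$, the *normalized gap* is
$$g(\mu)=\min_{j\ne i}\frac{\mu_i-\mu_j}{\sigma_i+\sigma_j}.$$
Outside a Lebesgue null set, $g>0$ and the minimizer $j$ is unique. We then say that $\mu$ lies in the *cell* $(i,j)$. This cell is parametrized by $x\in\mathbb R$, $g>0$ and the remaining means:
$$\mu_i=x+\sigma_ig,\qquad \mu_j=x-\sigma_jg,\qquad \mu_s<x-\sigma_sg\quad(s\ne i,j).\tag{1}$$
The Jacobian is $\sigma_i+\sigma_j$. We use two operations on a task.

- *Tying* replaces $\mu_i$ and $\mu_j$ by $x$. It changes the law of one draw by KL divergence at most $g^2/2$. We write $\theta^S$ for $\theta$ with the tasks in $S$ tied.
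- *Flipping* replaces them by $x-\sigma_ig$ and $x+\sigma_jg$. It changes the law of one draw by at most $2g^2$. The map $\mu\mapsto\bar\mu$ so defined exchanges the cells $(i,j)$ and $(j,i)$. It is an involution that preserves $g$ and Lebesgue measure, and it changes the best arm.

**Definition 3.** With $L_{ij}=\int h_i(x)h_j(x)\prod_{s\ne i,j}H_s(x)\,dx$, let
$$\Lambda=\sum_{i\ne j}(\sigma_i+\sigma_j)L_{ij}.$$

Jang et al. use $L(H)=\sum_{i\neq j}L_{ij}$, so $\Lambda=2\sigma L(H)$ for a common $\sigma$. We need the following form of their volume lemma, proved in Appendix A.

**Lemma 1 (Volume lemma).** For all $u>0$:

1. $|\mathbb P_H(g\le u)-\Lambda u|\le C_Hu^2$.
2. $\int_{g\le u}\min(h(\mu),h(\bar\mu))\,d\mu\ge\Lambda u-C_Hu^2$.
3. If $k\ge3$, then $\mathbb P_H(\mu_{(1)}-\mu_{(3)}\le u)\le C_Hu^2$.

## 3 Limitation of few tasks and narrow algorithms

**Theorem 2.** For every Gaussian prior $H$:

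1. If $n\delta\le1$, then $T_n(\delta)=\infty$.
2. For every $n$, $T_n^{(2)}(\delta)=\infty$.

The proof is in Appendix B. Part 2 covers every algorithm that handles the tasks one after another, even if it learns from earlier tasks and postpones all recommendations to the end.

### 3.1 Special case: two-armed tasks

The following intuition explains both thresholds. A task with gap $g$ takes about $g^{-2}$ samples to resolve. The probability that $j$ given tasks all have gap below $t^{-1/2}$ is of order $t^{-j/2}$, which is summable over $t$ exactly when $j\ge3$.

An algorithm with finite mean must therefore give up when one or two tasks look tied. Two abandoned ties cost one error in expectation, so it needs $n\delta>1$. On the other hand, it can afford to continue when three tasks look tied, and to recognize that situation it must keep three tasks open. The same integrability condition, $\mathbb E\|Z\|^{-2}<\infty$ for a standard Gaussian vector of dimension at least three, underlies the phenomenon of Stein (1956).

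## 4 Lower bound

**Theorem 3.** For $\delta\le\delta_H$ and $n\delta>1$,
$$T_B(\delta)\ge\frac{\Lambda^2}{40\,\delta},\qquad T_n(\delta)\ge c\,\frac{\Lambda^2}{\delta}\Big(1+\log^+\frac1{n\delta-1}\Big).$$

The first inequality is the bound of Jang et al. with weighted variances. The second shows that the cost diverges logarithmically at the threshold. Both use the following standard result.

**Lemma 4 (Kaufmann, Cappé and Garivier, 2016, Lemma 1).** Let $\tau$ be almost surely finite under $\theta$ and $\theta'$, and let $N_{a,i}$ count the draws of arm $i$ of task $a$. For every $E\in\mathcal F_\tau$,
$$\sum_{a,i}\mathbb E_\theta[N_{a,i}]\,\frac{(\mu_i^a-\mu_i'^a)^2}{2\sigma_i^2}\ge d\big(\mathbb P_\theta(E),\mathbb P_{\theta'}(E)\big).$$

**Sketch of the proof.** Among the three hardest tasks, tie two and flip the third. An algorithm with finite mean must stop on this alternative. The two ties use up one expected error, which leaves only $n\delta-1$ for the flipped task. Lemma 4 then forces order $g^{-2}\log\frac1{n\delta-1}$ samples, where the third smallest gap $g$ is of order $1/(n\Lambda)$. Appendix C gives the full proof.

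## 5 Main algorithm

The algorithm is built from a two-stage test with a size $M$, which is a multiple of $k$, and a threshold $z\ge1$.

> **Test$(M,z)$ on one task**
>
> 1. Draw each arm $M/k$ times. Let $i,j$ be the two arms with the largest sample means.
> 2. Take fresh samples: $\lceil M\sigma_i/(\sigma_i+\sigma_j)\rceil$ of arm $i$, $\lceil M\sigma_j/(\sigma_i+\sigma_j)\rceil$ of arm $j$, and $M/k$ of each other arm. Let $Z_{ss'}$ be the difference of the fresh sample means of $s$ and $s'$, divided by its standard deviation.
> 3. If $\max(Z_{is},Z_{js})<z$ for some $s\notin\{i,j\}$, return *inconclusive*. Otherwise return $\{i\}$ if $Z_{ij}\ge z$, return $\{j\}$ if $Z_{ji}\ge z$, and return $\{i,j\}$ if neither holds.

The test uses at most $4M$ draws. Its *weight* $D$ is $0$ for a singleton, $1$ for a pair, and $2$ for an inconclusive outcome. For fixed data, $D$ is nondecreasing in $z$.

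For $B>0$, define
$$p(t)=\frac1{t\,(2+|\log(t/B)|)^2},\qquad t>0.$$
This function is decreasing and has integral one.

> **Algorithm 1: Three-task elimination**
>
> **Input:** a block of at most $N$ tasks, a slack $\epsilon\in(0,1]$, and a scale $\lambda>0$.
>
> Set $B=N^2\lambda^2$ and the clock $t=0$. No task is active. Repeat:
>
> - If the active tasks have total weight at most 2, activate the next task with level 0, weight 2 and candidate set $[k]$. If no task is left, exit the loop.
> - Otherwise, pick an active task of lowest level $r$. Set $M=k2^r$, $t\leftarrow t+M$ and $\alpha=\epsilon Mp(t)$. Run Test$(M,\sqrt{2\log(1/\alpha)})$ on this task and raise its level by one.
>   - If the result is a singleton, recommend that arm and deactivate the task.
>   - If it is a pair, make it the candidate set and set the weight to 1.
>
> On exit, recommend a uniformly random candidate for each active task.

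A task is activated only when at most two others are active, so the width is at most three. Since $M\le t$, we have $\alpha\le1/4$, so every threshold exceeds one.

Given $b=n\delta>1$, split the tasks into $\ell=\max(1,\lfloor b/2\rfloor)$ blocks of at most $N=\lceil n/\ell\rceil$ tasks. Run Algorithm 1 on each block in turn, with $\epsilon=\min(1,b-1)$.

**Theorem 5.** Let $n\delta>1$ and $\lambda>0$. This procedure is compound $\delta$-correct, has width at most three, and satisfies $\mathbb E_H[\tau]<\infty$ for every Gaussian prior $H$. For $\delta\le\delta_H$,
$$\frac{\mathbb E_H[\tau]}n\le C\,\frac{\Lambda^2}{\delta}\Big(1+\log^+\frac1{n\delta-1}+\log\big(1+|\log(\Lambda/\lambda)|\big)\Big).$$

**Remark 1.** With $\lambda=\Lambda$, this matches Theorem 3 up to a universal constant. With $\lambda=1$, the procedure uses no information about the prior, and it has the optimal order in $n$ and $\delta$ for all Gaussian priors simultaneously.

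**Remark 2.** The weights are needed when $k\ge3$. Guessing on two tasks is affordable only after each has been narrowed to a pair. A task that cannot be narrowed has a three-way near-tie, which is as rare as two separate near-ties.

**Proof sketch of Theorem 5.** The allowances $\alpha$ sum to at most $\epsilon$ on every run, and the final guesses cost at most one error. For the cost, a test of level $r+1$ is run only if the outcomes at level $r$ have total weight at least three. A third-moment bound turns this into a tail of order $t^{-3/2}$ for the stopping time, up to a doubly logarithmic factor. Appendix D gives the full proof.

## 6 Matching the Bayesian optimum

To recover the leading constant, we follow a Bayesian algorithm and check a small random share of its answers. Let $\eta=b^{-1/8}$, assume $\eta\le1/12$, and set
$$\rho=\eta^4,\qquad N_1=\lceil\eta^{-3}/\delta\rceil,\qquad N_2=\lceil\eta^{-1}/\delta\rceil,\qquad q=(1-3\eta)\rho b .$$

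> **Algorithm 2: Audited identification**
>
> **Input:** any single-task algorithm $\pi_0$ with a bounded stopping time, and $\lambda>0$.
>
> The *auditor* runs Algorithm 1 with $(N,\epsilon)=(N_1,1)$ on consecutive blocks of the tasks handed to it, using fresh samples. Its recommendations are called *verdicts*.
>
> - **Trusting phase.** For $a=1,2,\dots$, run $\pi_0$ on task $a$ and recommend its output $J_a$. Then toss a coin with heads probability $\rho$. On heads, hand the task to the auditor and let the auditor run until it asks for another task. If more than $q$ verdicts so far disagree with the corresponding $J_a$, end this phase.
> - **Safe phase.** Stop the auditor. Run Algorithm 1 with $(N,\epsilon)=(N_2,1)$ on consecutive blocks of the tasks not yet begun.

The auditor holds at most two tasks when it asks for another, so the width is again at most three.

**Theorem 6.**

1. Algorithm 2 is compound $\delta$-correct for every $\pi_0$ and $\lambda$.
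2. For $\delta\le\delta_H$ and $n\delta\ge2$,
$$T_B(\delta)\le T_n(\delta)\le T_n^{(3)}(\delta)\le\big(1+C(n\delta)^{-1/8}\big)\,T_B(\delta).$$
3. For every $\bar b>1$ there is $\kappa>0$, depending only on $\bar b$, such that $T_n(\delta)\ge(1+\kappa)T_B(\delta)$ for all sufficiently small $\delta$ and all $n\le\bar b/\delta$.

Consequently, along any sequence with $\delta\to0$, we have $T_n(\delta)/T_B(\delta)\to1$ if and only if $n\delta\to\infty$.

**Remark 3.** Part 2 uses the prior to choose $\pi_0$ and $\lambda$. By Part 1, a misspecified prior can raise the cost but cannot break the error guarantee.

**Proof sketch of Theorem 6.** The audited errors are an unbiased sample of all errors in the trusting phase, which gives Part 1. Under the prior, the audit is cheap and the safe phase is rare, which gives Part 2. For Part 3, a compound algorithm with bounded $n\delta$ has a polynomial tail at the scale $\Lambda^2/\delta^2$, and a Bayesian learner gains a fixed fraction by truncating that tail. Appendix E gives the full proof, which does not require the value of $T_B(\delta)$.

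## 7 Discussion and future works

Averaging over tasks removes the divergence found by Jang et al. as soon as the error budget exceeds one and three tasks can be open. When the budget grows, the guarantee for all means costs asymptotically nothing more than the Bayesian guarantee.

We have not determined the leading constant of $\delta T_n(\delta)$ for a fixed value of $n\delta$. We also leave open whether one algorithm with no prior input attains the ratio one in Theorem 6. The constants and the exponent $1/8$ are not optimized, and we report no experiments.

## Appendix A. Proof of Lemma 1

Let
$$f_{ij}^\pm(x,g)=h_i(x\pm\sigma_ig)\,h_j(x\mp\sigma_jg)\prod_{s\ne i,j}H_s(x-\sigma_sg).$$
By (1),
$$\mathbb P_H(g\le u)=\sum_{i\ne j}(\sigma_i+\sigma_j)\int_0^u\!\!\int f_{ij}^+(x,g)\,dx\,dg .$$
The integral in Part 2 is the same expression with $\min(f_{ij}^+,f_{ij}^-)$ in place of $f_{ij}^+$.

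Gaussian densities are bounded, their translates are Lipschitz in $L^1$, and each $H_s$ is Lipschitz. Hence $f^+_{ij}(\cdot,g)$, $f^-_{ij}(\cdot,g)$ and their minimum are all within $C_Hg$ of $f^+_{ij}(\cdot,0)$ in $L^1$. This last function has integral $L_{ij}$, which proves Parts 1 and 2.

Three independent variables with bounded densities lie within $u$ of each other with probability at most $C_Hu^2$. A union bound over triples proves Part 3. ∎

## Appendix B. Proof of Theorem 2

The laws $\mathbb P_\theta$ restricted to $\mathcal F_t$ are mutually absolutely continuous, and they are continuous in $\theta$ in total variation. Below, every task of $\theta$ lies in a cell.

**Lemma 7.** If $\mathbb E_H[\tau]<\infty$, then for almost every $\theta$ and every $S$ with $1\le|S|\le2$, we have $\mathbb P_{\theta^S}(\tau<\infty)=1$.

*Proof.* Fix $S$ and a cell for each task in $S$. Using (1), write $\theta=(\omega,(g_a)_{a\in S})$, where $\omega$ collects all the other coordinates. Then $\theta^S$ depends only on $\omega$. Put $f(\omega)=\mathbb P_{\theta^S}(\tau=\infty)$.

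The variable $\omega$ ranges over the open set where $\mu^a_s<x_a$ for each $a\in S$ and each arm $s$ outside its tied pair. Let $Q$ be a compact subset. For large $t$, the set $Q\times(0,t^{-1/2}]^S$ lies in the chosen cells, and the prior density on it is bounded below uniformly in $t$.

For $\theta$ in this set, the likelihood ratio of $\theta^S$ to $\theta$ for one draw has conditional second moment at most $\exp(\max_{a\in S}g_a^2)\le e^{1/t}$. On $\mathcal F_t$, its second moment is therefore at most $e$. By Cauchy–Schwarz,
$$f(\omega)^2\le\mathbb P_{\theta^S}(\tau>t)^2\le e\,\mathbb P_\theta(\tau>t).$$
Integrating gives
$$\mathbb P_H(\tau>t)\ge c_Q\,t^{-|S|/2}\int_Qf^2\,d\omega$$
for some $c_Q>0$ and all large $t$. The left side is summable in $t$, and $t^{-|S|/2}$ is not. So $f=0$ almost everywhere on $Q$. ∎

**Lemma 8.** A compound $\delta$-correct algorithm satisfies, for every $S\subseteq[n]$,
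$$\frac{|S|}2\,\mathbb P_{\theta^S}(\tau<\infty)+\sum_{a\notin S}\mathbb P_{\theta^S}\big(\tau<\infty,\ J_a\ne i^*(\mu^a)\big)\le n\delta .$$

*Proof.* In each task of $S$, choose one of the two tied arms and raise its mean by $u>0$. The resulting configuration is regular, so the expected number of errors on $\{\tau\le t\}$ is at most $n\delta$. Let $u\to0$ and average over the $2^{|S|}$ choices. Any recommendation for a task in $S$ is wrong for at least half of these choices. Finally let $t\to\infty$. ∎

**Proof of Part 2.** Suppose that a compound $\delta$-correct algorithm of width at most two has finite mean. Fix a $\theta$ for which Lemma 7 holds. By Lemma 8,
$$\mathbb P_{\theta^{[n]}}(\tau=\infty)\ge1-2\delta>0.$$
On an infinite run, at most two tasks are drawn infinitely often. So there are a set $S$ with $1\le|S|\le2$ and a time $t$ such that
$$E=\{\tau=\infty,\text{ and only tasks in }S\text{ are drawn after time }t\}$$
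has positive probability under $\theta^{[n]}$.

The event $E$ is determined by the seed, the reward sequences of the tasks in $S$, and the first $t$ rewards of every other arm. The joint laws of these variables under $\theta^{[n]}$ and $\theta^S$ are equivalent. Hence $\mathbb P_{\theta^S}(E)>0$, contradicting Lemma 7.

**Proof of Part 1.** The case $n\le2$ follows from Part 2. Let $n\ge3$ and $S=\{1,2\}$, and suppose that the mean is finite. By Lemmas 7 and 8, for almost every $\theta$ the algorithm stops under $\theta^S$ and
$$\mathbb P_{\theta^S}\big(J_3\ne i^*(\mu^3)\big)\le n\delta-1\le0 .$$
Choose two such configurations $\theta,\theta'$ with different best arms in task 3. For some $t$, the event $\{\tau\le t,\ J_3=i^*(\mu^3)\}$ has positive probability under $\theta^S$. It then has positive probability under $\theta'^S$, where it is an error. This is a contradiction. ∎

## Appendix C. Proof of Theorem 3

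**The Bayesian bound.** Take a single-task algorithm with finite mean and Bayesian error at most $\delta$. Let $e(\mu)$ be its error probability at $\mu$. The inequality $1-p+p'\ge\frac12e^{-d(p,p')}$ of Bretagnolle and Huber (1979) and Lemma 4 give, for almost every $\mu$,
$$e(\mu)+e(\bar\mu)\ge\tfrac12\exp\big(-2g(\mu)^2\,\mathbb E_\mu[\tau]\big).$$

Set $u=16\delta/\Lambda$ and $\varphi(\mu)=\min(h(\mu),h(\bar\mu))\mathbf 1\{g\le u\}$. By Lemma 1, $V=\int\varphi\ge12\delta$ for small $\delta$. The function $\varphi$ is invariant under flipping and is at most $h$. Jensen's inequality therefore gives
$$2\delta\ge\int\big(e(\mu)+e(\bar\mu)\big)\varphi(\mu)\,d\mu\ge\frac V2\exp\Big(-\frac{2u^2\,\mathbb E_H[\tau]}V\Big).$$
Thus
$$\mathbb E_H[\tau]\ge\frac V{2u^2}\log\frac V{4\delta}\ge\frac{\Lambda^2}{40\,\delta}.$$

**The compound bound.** Since $T_n\ge T_B$, it remains to treat $\epsilon=n\delta-1\le1/16$. Take a compound $\delta$-correct algorithm with finite mean. Flipping preserves null sets. So, for almost every $\theta$, Lemma 7 applies to every configuration obtained from $\theta$ by flipping one task. Fix such a $\theta$.

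Let $g_{(3)}$ be its third smallest normalized gap. The three tasks with the smallest gaps have total error probability at most $3/2$. One of them, say $a$, therefore has $\mathbb P_\theta(J_a=i^*(\mu^a))\ge1/2$. Let $S$ consist of the other two, and let $\theta'$ be $\theta$ with task $a$ flipped.

By Lemmas 7 and 8, the algorithm stops under $\theta'^S$, and $\mathbb P_{\theta'^S}(J_a=i^*(\mu^a))\le\epsilon$. Lemma 4 gives
$$2g_{(3)}^2\,\mathbb E_\theta[\tau]\ge d(1/2,\epsilon)\ge\frac12\log\frac1{4\epsilon}\ge\frac14\log\frac1\epsilon .$$

By Lemma 1, the number of tasks with $g\le4/(n\Lambda)$ converges in law to a Poisson variable of mean 4 as $n\to\infty$. Since $n>1/\delta$, for small $\delta$ we have $g_{(3)}\le4/(n\Lambda)$ with probability at least $1/2$. Hence
$$\frac{\mathbb E_H[\tau]}n\ge\frac{n\Lambda^2}{256}\log\frac1\epsilon\ge\frac{\Lambda^2}{256\,\delta}\log\frac1\epsilon .\qquad∎$$

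## Appendix D. Proof of Theorem 5

### D.1 The test

**Lemma 9.** Put $y=z/\sqrt M$.

1. For every $\mu$ with a unique best arm, the test returns a set that misses $i^*(\mu)$ with probability at most $e^{-z^2/2}$.
2. $\mathbb P_H(D=2)\le C_Hy^2$ and $\mathbb E_H[D]\le4\Lambda y+C_Hy^{3/2}$.
3. For every $\mu$ with a unique best arm, $\mathbb E_\mu[D]\le C_\mu y^{3/2}$, where $C_\mu$ does not depend on $M$ or $z$.

*Proof.* Condition on the first stage. A returned set can miss $i^*$ only if $Z_{si^*}\ge z$ for some $s\in\{i,j\}\setminus\{i^*\}$. Each such statistic is normal with unit variance and negative mean, so it reaches $z$ with probability at most $\frac12e^{-z^2/2}$. This proves Part 1.

Let $R/\sqrt M$ be the largest absolute error of the $2k$ sample means. Each of them uses at least a fixed fraction of $M$ draws. So there is a constant $C_\sigma$, depending only on $k$ and $(\sigma_i)$, such that
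$$\mathbb P_\mu(R\ge x)\le4k\,e^{-x^2/C_\sigma}\quad\text{for all }\mu, M\text{ and }x\ge0,$$
and every standard deviation in step 2 is at most $C_\sigma/\sqrt M$.

Let $G=\mu_{(1)}-\mu_{(3)}$, with $G=\infty$ if $k=2$, and let $F=\{G\le(4R+C_\sigma)y\}$. Splitting on the integer part of $R$ and using Lemma 1,
$$\mathbb P_H(F)\le\sum_{l\ge0}4k\,e^{-l^2/C_\sigma}\,C_H(4l+4+C_\sigma)^2y^2\le C_Hy^2 .$$

Take $s\notin\{i,j\}$. One of $s,i,j$ has mean at most $\mu_{(3)}$, and $s$ has the smallest first-stage estimate of the three. Hence $\mu_s\le\mu_{(3)}+2R/\sqrt M$. Outside $F$, using $y\ge1/\sqrt M$, it follows that $i^*\in\{i,j\}$ and that
$$Z_{i^*s}\ge\frac{\sqrt M}{C_\sigma}\Big(G-\frac{4R}{\sqrt M}\Big)\ge z\qquad\text{for all }s\notin\{i,j\}.$$
So $\{D=2\}\subseteq F$. Outside $F$, the outcome $D=1$ requires $Z_{i^*j'}<z$, where $j'$ is the other selected arm.

Condition on $\mu$ and on a first stage that selects $i^*$. The standard deviation used in $Z_{i^*j'}$ is at most $(\sigma_{i^*}+\sigma_{j'})/\sqrt M$. So $Z_{i^*j'}$ is normal with unit variance and mean at least $g\sqrt M$. With an independent standard normal $Z$, we obtain
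$$\mathbb P(D\ge1)\le\mathbb P(F)+\mathbb P\big(g\le(z+|Z|)/\sqrt M\big),$$
both under the prior and for fixed $\mu$.

Under the prior, Lemma 1 bounds the right side by $2\Lambda y+C_Hy^2$. For fixed $\mu$, Markov's inequality for second moments bounds it by $C_\mu y^2$. Parts 2 and 3 follow because $D\le2$ and $\min(1,y^2)\le y^{3/2}$. ∎

### D.2 One block

**Proposition 10.** Run Algorithm 1 on at most $N$ tasks.

1. On every regular configuration, it stops almost surely and makes at most $1+\epsilon$ errors in expectation.
2. Under the prior, its expected number of draws is finite. For $N\ge N_H$, this expectation is at most $CN^2\Lambda^2K$, where
$$K=1+\log(1/\epsilon)+\log\big(1+|\log(\Lambda/\lambda)|\big).$$

*Proof.* **Errors.** Given the past, a test misses the best arm with probability at most $\alpha$, by Lemma 9. Since $p$ is decreasing, $\alpha\le\epsilon\int_{t-M}^tp$. These intervals are disjoint, so the expected number of misses is at most $\epsilon$.

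At exit, consider an active task whose candidate set contains the best arm. Its guess is wrong with probability at most half its weight. The total weight is at most two, so these guesses add at most one error.

**A pathwise bound.** Let $U\le\infty$ be the final clock value. The number of draws is at most $4U$. Generate in advance the rewards for every task $a$ and level $r$. Let $D_{a,r}(z)$ be the weight that the corresponding test would have with threshold $z$.

Fix $t>0$ and write $M_r=k2^r$. For $M_r\le t$, define
$$z_r^2=\zeta^2+2\log(t/M_r),\qquad \zeta^2=2\log(1/\epsilon)+4\log\big(2+|\log(t/B)|\big)\ge1,$$
and let $W_r=\sum_aD_{a,r}(z_r)$. Since $p$ is decreasing, a level-$r$ test that ends by clock $t$ has threshold at most $z_r$.

Suppose that a test of level $r+1$ begins at a clock value at most $t$. Then every active task has already had its level-$r$ test. Weights never increase, so each active task $a$ has weight at most $D_{a,r}(z_r)$. The total active weight is at least three, and hence $W_r\ge3$. Also, each task that receives such a test has $D_{a,r}(z_r)\ge1$, so there are at most $W_r$ such tests.

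If $U>t$, the tests begun by clock $t$ have total size greater than $t$. Therefore
$$t\,\mathbf 1\{U>t\}\le Nk+\sum_{r:\,M_r\le t}2M_r\,W_r\mathbf 1\{W_r\ge3\}.\tag{2}$$

Put $y=\zeta/\sqrt t$ and $y_r=z_r/\sqrt{M_r}$. Since $z_r\le C\zeta(t/M_r)^{1/8}$, we have $y_r\le Cy(t/M_r)^{5/8}$. Summing geometric series gives
$$\sum_rM_ry_r\le Cty,\qquad\sum_rM_ry_r^{3/2}\le Cty^{3/2}.\tag{3}$$

**Termination.** On a fixed regular $\theta$, take expectations in (2) and apply Lemma 9(3) and (3). This gives $\mathbb P_\theta(U>t)\le Nk/t+C_\theta Ny^{3/2}$, which tends to zero as $t\to\infty$.

**Cost.** Under the prior, the summands of $W_r$ are i.i.d. with values in $\{0,1,2\}$. Write $e_1=\mathbb E_H[D]$ and $e_2=\mathbb E_H[D(D-1)]=2\mathbb P_H(D=2)$ for one summand $D$. Expanding the third factorial moment gives
$$\mathbb E_H[W_r(W_r-1)(W_r-2)]\le(Ne_1)^3+3(Ne_1)(Ne_2).$$
For integers $w\ge3$ we have $w^3\le\frac92w(w-1)(w-2)$. By Young's inequality and Lemma 9(2),
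$$\big\|W_r\mathbf 1\{W_r\ge3\}\big\|_3\le C\big(Ne_1+\sqrt{Ne_2}\big)\le CN\Lambda y_r+C_H\big(Ny_r^{3/2}+\sqrt N\,y_r\big).$$
Take $L^3$ norms in (2), and use (3) and $1/t\le y^2$:
$$\mathbb P_H(U>t)^{1/3}\le CN\Lambda y+C_H\big(Ny^2+Ny^{3/2}+\sqrt N\,y\big).\tag{4}$$
For fixed parameters, this gives $\mathbb P_H(U>t)=O\big((t^{-1}\log\log t)^{3/2}\big)$, so the mean is finite.

If $N\Lambda y\le1$ and $N\ge N_H$, the second term of (4) is at most $N\Lambda y$. If $N\Lambda y>1$, we use that a probability is at most one. Hence, for $N\ge N_H$ and all $t$,
$$\mathbb P_H(U>t)\le C\big(N^2\Lambda^2\zeta^2/t\big)^{3/2}.$$

Now put $t=N^2\Lambda^2Kx$ with $x\ge1$. Then
$$2+|\log(t/B)|\le2\big(1+|\log(\Lambda/\lambda)|\big)\big(1+\log(Kx)\big),$$
so $\zeta^2\le CK(1+\log x)$. Therefore $\mathbb P_H(U>t)\le C\big((1+\log x)/x\big)^{3/2}$. Integrating over $x\ge1$ gives $\mathbb E_H[U]\le CN^2\Lambda^2K$. ∎

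### D.3 Combining the blocks

The expected number of errors is at most $\ell(1+\epsilon)$. This equals $b$ if $b<2$, and it equals $2\ell\le b$ otherwise.

Since $b/4\le\ell\le b$, we have $1/\delta\le N\le5/\delta$. For $\delta\le1/N_H$, Proposition 10 gives
$$\mathbb E_H[\tau]\le C\ell N^2\Lambda^2K\le Cn\Lambda^2K/\delta .$$
Finally, $\log(1/\epsilon)=\log^+\frac1{b-1}$. ∎

Taking $\lambda=\Lambda$ and $n\ge4/\delta$, and combining with Theorem 3, we also obtain for small $\delta$
$$\frac{\Lambda^2}{40\,\delta}\le T_B(\delta)\le T_B(\delta/2)\le C\,\frac{\Lambda^2}\delta .\tag{5}$$

## Appendix E. Proof of Theorem 6

### E.1 Correctness

The algorithm stops almost surely on regular configurations, because $\pi_0$ is bounded and Proposition 10 applies to each block.

Generate all $n$ coins in advance. Consider a *virtual audit* of all tasks with heads, which is never interrupted. The actual audit is an initial segment of it. Let $X$ be the number of wrong verdicts in the virtual audit. Its expected number of blocks is at most $1+\rho n/N_1$. Conditioning on the coins and using Proposition 10, on every regular configuration,
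$$\mathbb E[X]\le2+2\eta^3\rho b\le4\eta^3\rho b,\tag{6}$$
where we used $\eta^3\rho b=1/\eta\ge1$.

Let $Y$ be the number of wrong recommendations in the trusting phase, and let $Y'$ count those whose coin is heads. The coin of task $a$ is independent of the event that $a$ is handled in this phase and $J_a$ is wrong. Thus $\mathbb E[Y']=\rho\,\mathbb E[Y]$.

When the last task of the trusting phase begins, there have been at most $q$ disagreements, and at most two audited tasks lack a verdict. A wrong recommendation that has a verdict produces either a disagreement or a wrong verdict. Hence $Y'\le q+3+X$, and
$$\mathbb E[Y]\le(1-3\eta)b+7\eta^3b .$$

The safe phase adds at most $2(1+n/N_2)\le2\eta^8b+2\eta b$ expected errors. Since $7\eta^2+2\eta^7\le1$, the total is at most $b$. This proves Part 1.

### E.2 The upper bound

For $2\le b<12^8$, Part 2 follows from Theorem 5 and (5) by enlarging $C$. Assume $b\ge12^8$ and take $\lambda=\Lambda$. By convexity and (5),
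$$T_B((1-6\eta)\delta)\le(1-12\eta)T_B(\delta)+12\eta\,T_B(\delta/2)\le T_B(\delta)+C\eta\Lambda^2/\delta .$$
Choose a nearly optimal algorithm for error $(1-6\eta)\delta$, and truncate it at a large deterministic time. This gives a $\pi_0$ with a bounded stopping time, Bayesian error at most $(1-5\eta)\delta$, and expected cost at most $T_B(\delta)+C\eta\Lambda^2/\delta$.

Since $N_1\le2\eta^5n\le\rho n$, Proposition 10 bounds the expected cost of the virtual audit by
$$(1+\rho n/N_1)\,CN_1^2\Lambda^2\le C\rho nN_1\Lambda^2\le C\eta\,n\Lambda^2/\delta .$$

Imagine that $\pi_0$ is run on all $n$ tasks, and let $Y''$ count its errors on tasks with heads. Under the prior, $Y''$ is binomial with mean at most $(1-5\eta)\rho b$. The safe phase is entered only if $Y''+X>q$. By Chebyshev's inequality, Markov's inequality and (6), this has probability at most
$$\mathbb P_H\big(Y''>(1-4\eta)\rho b\big)+\mathbb P_H\big(X>\eta\rho b\big)\le\frac1{\eta^2\rho b}+4\eta^2=5\eta^2 .$$

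The tasks not yet begun are independent draws from $H$, given the past. Since $N_2\le n$, the safe phase has expected cost at most
$$5\eta^2(1+n/N_2)\,CN_2^2\Lambda^2\le C\eta\,n\Lambda^2/\delta .$$
Adding the three costs gives $T_n^{(3)}(\delta)\le T_B(\delta)+C\eta\Lambda^2/\delta$. Part 2 follows from (5).

### E.3 A bounded error budget has a strictly larger cost

By Theorem 2, we may assume $1<b\le\bar b$. Put $v=\lceil4\bar b\rceil$, and take $\delta$ small enough that $n\ge v$. Consider a compound $\delta$-correct algorithm with finite mean. Let $\tau_a$ count its draws from task $a$, and let $\tau'$ be the stopping time of the single-task algorithm that it induces. For $x\ge0$, define
$$t_x=x\Lambda^2/\delta^2,\qquad\psi(x)=\frac\delta{\Lambda^2}\,\mathbb E_H\big[(\tau'-t_x)^+\big].$$

**A polynomial lower bound on $\psi$.** Fix $x\ge1$ and put $u=(8vt_x)^{-1/2}$. Suppose that $\theta$ has a set $S$ of $v$ tasks with $g\le u$. Let $\theta'$ flip all of them, and choose $a\in S$ uniformly using an independent seed.

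Since $b\le v/4$, the event $\{J_a=i^*(\mu^a)\}$ has probability at least $3/4$ under $\theta$ and at most $1/4$ under $\theta'$. Lemma 4 gives
$$2u^2\sum_{a\in S}\mathbb E_\theta[\tau_a]\ge d(3/4,1/4)>\tfrac12 .$$
So $\sum_{a\in S}\mathbb E_\theta[\tau_a]\ge2vt_x$, and therefore $\sum_a\mathbb E_\theta[(\tau_a-t_x)^+]\ge vt_x$.

Let $\beta=\mathbb P_H(g\le u)$. By Lemma 1, for small $\delta$ and all $x\ge1$, we have $\beta\le1/2$ and
$$\frac1{2\sqrt{8vx}}\le n\beta\le2\bar b .$$
The prior probability that such a set $S$ exists is at least
$$\binom nv\beta^v(1-\beta)^{n-v}\ge(n\beta/v)^ve^{-2n\beta}\ge c'x^{-v/2},$$
where $c'>0$ depends only on $\bar b$. Consequently,
$$\psi(x)\ge\frac\delta{\Lambda^2}\cdot\frac{vt_x}n\cdot c'x^{-v/2}\ge c'x^{-v/2}\qquad(x\ge1).\tag{7}$$

**An exponential upper bound on $\psi$.** Define the normalized excess cost
$$\Xi=\frac{\delta}{\Lambda^2}\big(\mathbb E_H[\tau']-T_B(\delta)\big)\ge0 .$$
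Convexity and (5) give a universal $C_1$ such that
$$T_B(\delta+s)\ge T_B(\delta)-C_1s\Lambda^2/\delta^2\qquad\text{for all }s\ge0 .$$

Truncate the induced algorithm at time $\lfloor t_x\rfloor$. Its error is then at most $\delta+\mathbb P_H(\tau'>t_x)$, and its expected cost is at most $\mathbb E_H[\tau']-\mathbb E_H[(\tau'-t_x)^+]$. The function $\psi$ is Lipschitz, with $\psi'(x)=-\mathbb P_H(\tau'>t_x)/\delta$ almost everywhere. Comparing the truncated algorithm with $T_B$ therefore gives
$$\psi(x)+C_1\psi'(x)\le\Xi\qquad\text{for almost every }x\ge0 .$$
Integrating this inequality, and using $\psi(0)-\Xi=\delta T_B(\delta)/\Lambda^2\le C$, we obtain
$$\psi(x)\le\Xi+Ce^{-x/C_1}.\tag{8}$$

By (7) and (8), $\Xi\ge c'x^{-v/2}-Ce^{-x/C_1}$ for all $x\ge1$. For a sufficiently large $x$ depending only on $\bar b$, the right side is a positive constant $\kappa'$. Thus $T_n(\delta)\ge T_B(\delta)+\kappa'\Lambda^2/\delta$, and (5) yields Part 3. ∎
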